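# Geometric and Settling-Time Limits of Equality-Flow Reference Governors for Safe Output Agreement of Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reference governor of Shangguan, Xiao, Yang and Guan enforces agreement through an equality constraint on the reference velocities, and its analysis assumes that this constraint stays compatible with safety. We determine when compatibility is possible and how much time it costs. For $N\ge p+1$ agents in a compact connected $C^{1,1}$ workspace in $\mathbb R^p$, $p\ge2$, the references can agree safely from every initial configuration if and only if the workspace is star-shaped. The number $p+1$ is sharp. Objective shaping, variable rates, and other linear agreement laws with scalar gains do not remove the obstruction. We then consider linear tracking layers with quadratic dynamic safety margins, started at rest with clearance $\delta$. In every star-shaped workspace other than an ellipsoid, the best constant rate gives worst-case settling time $\Theta(1/\delta)$. A variable rate improves this to $\Theta(\log(1/\delta))$ exactly when the set of star centers has interior. Otherwise the time lies between orders $\delta^{-1/2}$ and $\delta^{-1}$, and both extremes occur. The upper bounds are attained by planned reference motions.

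## 1. Introduction

Feedback optimization steers a plant to the solution of a steady-state optimization problem. Safe gradient flows [2] and their plant-level extensions [3] use control barrier functions (CBFs) to respect constraints along the way. For networks, Shangguan, Xiao, Yang and Guan [1] place such a flow in a reference governor. Their quadratic program (QP) has local inequalities for reference admissibility and for dynamic safety margins (DSMs). A single *equality-flow* constraint couples the agents and makes their disagreement decay at a prescribed rate. Nonconvex obstacles are addressed by shaping the objective.

One line of earlier work explains why the inequalities are feasible. DSMs come from explicit reference governors [4], and the associated CBF programs are persistently feasible because the reference can always be frozen [5, 6]. The equality flow forbids freezing while the agents disagree. The convergence theorem of [1] assumes a regular QP along the trajectory, so it leaves open when safety and the equality flow can be maintained together.

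A second line studies how safety filters and consensus laws fail. Feasibility tests for CBF programs are given in [7, 8], and undesired equilibria of a given filter are studied in [9]. Markdahl [10] gives a geometric obstruction for consensus gradient flows on manifolds. These results concern particular filters or flows. We ask whether *any* safe motion obeys the agreement constraint, and the answer can be negative even in a contractible workspace.

Several of our tools are classical. The link between star-shapedness and Helly's theorem is due to Krasnosel'skii [11]. For heterogeneous sets we use the extremal argument behind Lovász's colorful Helly theorem [12]; see also [13]. Our traps resemble cages in robotic grasping [14], and clearance-proportional speed corresponds to the quasihyperbolic metric [15].

We make three contributions.

- For $N\ge p+1$ agents with compact $C^{1,1}$ admissible sets, agreement from every configuration requires all but $p$ of the sets to share a star center. For a common workspace, star-shapedness is also sufficient at the reference level.
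- Changing the equality does not help in two broad classes. A law that ignores the sets and works on all convex instances must move non-collinear formations homothetically, as the equality flow does. A linear law with scalar gains fails in every non-star-shaped common workspace, even if it is designed for that workspace.
- For linear tracking layers, we bound the optimal settling time from both sides. Consider $N$ identical agents placed at random in a non-ellipsoidal workspace whose set of star centers has interior. A constant rate then needs time of order $N$, and a variable rate needs time of order $\log N$.

Section 6 also gives explicit initial conditions from which the governor of [1] loses solvability on its own two benchmarks.

**Notation.** We write $|v|$ for the Euclidean norm, $|v|_P^2=v^\top Pv$, and $J=I_N-1_N1_N^\top/N$. An $N\times N$ matrix acts blockwise on $g=\operatorname{col}(g_1,\dots,g_N)$. Positive constants $c,C$ may change from line to line. They never depend on $\delta$, on time, or on the motion.

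## 2. Safe Output Agreement under the Equality Flow

Agent $i$ tracks a reference $g_i\in\mathbb R^p$, $p\ge2$, which must stay in a set $\mathcal G_i$.

**Assumption 1 (Admissible sets).** Each $\mathcal G_i$ is the closure of a bounded connected open set with $C^{1,1}$ boundary.

This assumption is in force in Sections 2–5. Let $d_i$ be the signed distance to $\partial\mathcal G_i$, positive inside, and let $n_i(x)$ be the inner unit normal. Then $d_i$ is $C^{1,1}$ near the boundary, and for some $K>0$,

$$|d_i(x+v)-n_i(x)^\top v|\le K|v|^2,\qquad x\in\partial\mathcal G_i,\ v\in\mathbb R^p.\tag{1}$$

Every unit vector $w$ occurs as an inner normal, namely at a minimizer of $w^\top x$. If all $\mathcal G_i$ equal one set $\Omega$, we call it a *common workspace* and write $d$ and $n$.

A *star center* of $\mathcal G_i$ is a point $q$ such that $[q,x]\subset\mathcal G_i$ for all $x\in\mathcal G_i$. The star centers form the *kernel* $\mathcal K(\mathcal G_i)$, and the set is *star-shaped* if its kernel is nonempty. We have

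$$\mathcal K(\mathcal G_i)=\bigcap_{x\in\partial\mathcal G_i}H_i(x),\qquad H_i(x)=\{q:n_i(x)^\top(q-x)\ge0\}.\tag{2}$$

Indeed, $q$ is a star center exactly when $\dot x=q-x$ leaves $\mathcal G_i$ invariant. By Nagumo's theorem [16], this holds exactly when the field never points strictly outward on the boundary.

The governor of [1] imposes $L^\top(\dot g+\alpha_cg)=0$, where $\alpha_c>0$ and the graph Laplacian satisfies $\ker L^\top=\operatorname{span}\{1_N\}$. Integration gives

$$g_i(t)=z(t)+s(t)g_i(0),\qquad z(0)=0,\quad s(0)=1,\tag{3}$$

with $s(t)=e^{-\alpha_ct}$. The objective, its shaping, and the barrier gains affect only the common translation $z$.

We compare three classes of continuous reference motions.

- A *constant-rate* motion satisfies (3) with $s=e^{-\alpha_ct}$ for some $\alpha_c>0$.
- A *homothetic* motion satisfies (3) with any continuous $s$ taking values in $[0,1]$.
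- A *free* motion has no coupling constraint.

A motion is *admissible* if $g_i(t)\in\mathcal G_i$ throughout. It *reaches agreement* if $g_i-g_j\to0$ for all $i,j$. Neither notion depends on the agent dynamics. The settling-time results use the following model.

**Assumption 2 (Linear tracking layers).** The workspace $\Omega$ is common, and

$$\dot\chi_i=A_ie_i,\qquad e_i=\chi_i-\Pi_ig_i,\qquad y_i=F_i\chi_i,$$

where $A_i$ is Hurwitz and $F_i\Pi_i=I_p$. The Lyapunov function is $V_i=|e_i|_{P_i}^2$, with $P_i\succ0$ and $A_i^\top P_i+P_iA_i\preceq0$.

The vehicles simulated in [1] have tracking layers of this form. Put $S_i=F_iP_i^{-1}F_i^\top$. The exact safety threshold is the least value of $V_i$ at a state whose output is on the boundary:

$$\Gamma_i(g_i)=\min_{b\in\partial\Omega}|b-g_i|_{S_i^{-1}}^2.$$

An admissible motion is *certified* if the agents start at rest, $e_i(0)=0$, and the DSMs $\Gamma_i-V_i$ stay nonnegative. Since $|y_i-g_i|_{S_i^{-1}}\le|e_i|_{P_i}$, certified outputs remain in $\Omega$. Every solution of the governor of [1] that starts at rest in $\Omega$ is a certified constant-rate motion.

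Fix a target $r^\star\in\Omega$, such as the optimizer, and an accuracy $\varepsilon>0$. A motion with $g_i\to r^\star$ *settles* at the first time after which $|g_i-r^\star|\le\varepsilon$ for all $i$. For $\bullet\in\{\mathrm{const},\mathrm{hom},\mathrm{free}\}$, let $\tau_\bullet(a)$ be the infimum of this time over certified motions of that class with $g(0)=a$. We use the convention $\inf\emptyset=\infty$ and define

$$T_\bullet(\delta)=\sup\{\tau_\bullet(a):d(a_i)\ge\delta\text{ for all }i\}.$$

**Problem 1 (Limits of the equality flow).** Determine the sets in which agreement can be reached from every initial configuration, and the growth of $T_\bullet(\delta)$ as $\delta\to0$.

## 3. Reference-Speed Limits from the Tracking Layer

The DSMs tie the speed of a reference to its clearance.

**Lemma 1 (Clearance and speed).** *Let Assumption 2 hold.*

*(i) Every certified motion satisfies $|\dot y_i|\le Cd(g_i)$ and*

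$$|g_i(t)-g_i(0)|\le Cd(g_i(t))+C\int_0^td(g_i(u))\,du.\tag{4}$$

*(ii) There is $\beta>0$ such that every locally Lipschitz motion that starts at rest in the interior and satisfies $|\dot g_i|\le\beta d(g_i)$ almost everywhere is certified.*

*Proof.* On $\Omega$ we have $cd\le\sqrt{\Gamma_i}\le Cd$. Certification therefore gives $|e_i|\le Cd(g_i)$, which bounds both $y_i-g_i=F_ie_i$ and $\dot y_i=F_iA_ie_i$. Since $y_i(0)=g_i(0)$, (4) follows.

For (ii), choose $\gamma>0$ with $\|e^{A_it}\|\le Ce^{-\gamma t}$, and take $\beta\le\gamma/2$. The speed bound gives $d(g_i(u))\le e^{\beta(t-u)}d(g_i(t))$ for $u\le t$, so the clearance stays positive. From $\dot e_i=A_ie_i-\Pi_i\dot g_i$,

$$|e_i(t)|\le C\beta\,d(g_i(t))\int_0^te^{-(\gamma-\beta)(t-u)}du\le C\beta\,d(g_i(t)).$$

Hence $V_i\le\Gamma_i$ when $\beta$ is small. ∎

## 4. Workspaces That Admit Safe Agreement

This section concerns references only. Its negative results therefore hold for all agent dynamics and all safety certificates.

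### 4.1 Braces and cages

A *brace* consists of a set $I$ of agents, points $x_i\in\partial\mathcal G_i$ with normals $n_i=n_i(x_i)$, and weights $\lambda_i>0$ such that

$$\sum_{i\in I}\lambda_i=1,\qquad\sum_{i\in I}\lambda_in_i=0.$$

The functional $\Psi(v)=\sum_{i\in I}\lambda_in_i^\top v_i$ is unchanged by a common translation of the $v_i$. The *load* of the brace is $\ell=\Psi(x)$. A *cage* is a brace with positive load whose normals span $\mathbb R^p$.

Positive load means that shrinking pushes some reference outward to first order. A formation may still slide off a curved obstacle in a direction orthogonal to all the normals. The next lemma removes these directions without using more than $p+1$ agents.

**Lemma 2 (Completion to a cage).** *If $N\ge p+1$ and some brace has positive load, then there is a cage with exactly $p+1$ agents.*

*Proof.* Keep the points fixed and maximize the load over the polytope of nonnegative weights satisfying the two brace equations. At an optimal vertex, the vectors $(n_i,1)$ with positive weight are linearly independent. We obtain a positive-load brace with $k$ agents, say $1,\dots,k$, whose normals span a space of dimension $k-1$. It suffices to show that $k$ can be increased by one, keeping these properties, whenever $k\le p$.

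Choose a unit vector $v$ orthogonal to $n_1,\dots,n_k$. Let $O$ be the interior, relative to $\partial\mathcal G_1$, of $\{x:n_1(x)^\top v=0\}$. Near a point of $O$, the boundary is the graph of a function that is constant in the direction $v$.

If $x_1\in O$, slide it in the direction $v$ until it first leaves $O$, which must happen by compactness. The point stays on the boundary, and neither $n_1$ nor $n_1^\top x_1$ changes. We may therefore assume $x_1\notin O$.

There are now boundary points $x_1'$ arbitrarily close to $x_1$ whose normals satisfy $v^\top n_1'\ne0$. The vectors $n_1',n_2,\dots,n_k$ are linearly independent, and their weighted sum is the small nonzero vector $w=\lambda_1(n_1'-n_1)$.

Replace $x_1$ by $x_1'$. Give an unused agent the weight $|w|$ and a boundary point with inner normal $-w/|w|$, and renormalize. The result is a brace with $k+1$ agents and a span of dimension $k$. Its load tends to $\ell$ as $x_1'\to x_1$, so it can be kept positive. ∎

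For displacements $v_i=g_i-x_i$, write $\operatorname{osc}v=\max_{i,j\in I}|v_i-v_j|$.

**Lemma 3 (Confinement).** *For every cage there are $r_0,C>0$ with the following property. If an admissible motion satisfies $\max_{i\in I}|v_i(0)|\le r_0$ and $\operatorname{osc}v\le r_0$ on $[0,T]$, then*

$$\Psi(v(t))\ge-C(\operatorname{osc}v(t))^2,\qquad t\in[0,T].\tag{5}$$

*Proof.* The normals span $\mathbb R^p$ and have a strictly positive dependence. Hence there is $c>0$ with $\max_i(-n_i^\top w)\ge c|w|$ for all $w$. By (1), admissibility gives $n_i^\top v_i\ge-K|v_i|^2$.

Let $m=\max_{i\in I}|v_i|$, and take $w$ to be a displacement of length $m$. Then

$$cm\le\operatorname{osc}v+Km^2.$$

Thus $m\le c/(2K)$ implies $m\le(2/c)\operatorname{osc}v$. Choose $r_0$ so that both $r_0$ and $2r_0/c$ are less than $c/(2K)$. By continuity, $m$ never reaches $c/(2K)$ on $[0,T]$. Now (5) follows from $\Psi(v)\ge-Km^2$. ∎

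### 4.2 The star-shape criterion

In a star-shaped workspace, a shrinking copy of the entire workspace can be carried to any target.

**Lemma 4 (Shrinking copies).** *Let $0\in\mathcal K(\Omega)$ and $r^\star\in\Omega$. There are $s_1\in(0,1)$ and a Lipschitz map $\zeta:[0,1]\to\mathbb R^p$, with $\zeta(0)=r^\star$ and $\zeta=0$ on $[s_1,1]$, such that the Lipschitz function*

$$\phi(s)=\min_{x\in\Omega}d(\zeta(s)+sx)$$

*is nonnegative on $[0,1]$ and positive on $(0,s_1)$. Moreover,*

$$d(\zeta(s)+sx)\ge s\,d(x)+\phi(s),\qquad x\in\Omega.\tag{6}$$

*Proof.* Choose a Lipschitz curve $\gamma:[0,1]\to\Omega$ from $r^\star$ to $0$ that lies in the interior for $0<u<1$. Near an endpoint on $\partial\Omega$, let it follow the normal line at constant speed.

There are $u_1\in(0,1)$ and $r_1>0$ such that $d(x+\gamma(u))>0$ whenever $u\in[u_1,1)$, $x\in\Omega$ and $|x|\le r_1$. This is clear if $0$ is interior. Otherwise it follows from $\nabla d^\top n(0)\ge1/2$ near $0$. On $[0,u_1]$ we have $d(\gamma(u))\ge cu$.

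Let $D=\max_\Omega|x|$, and choose $s_1\in(0,1)$ with $s_1D<\min\{c,r_1\}$. Set $\zeta(s)=\gamma(s/s_1)$ for $s\le s_1$. The two estimates give $\phi>0$ on $(0,s_1)$. For $s\ge s_1$, star-shapedness gives $s\Omega\subset\Omega$.

Finally, $\zeta(s)+s\Omega$ contains the ball of radius $s\,d(x)$ about $\zeta(s)+sx$. Every point of that ball has clearance at least $\phi(s)$, which proves (6). ∎

**Theorem 1 (Star-shape criterion).** *Let $N\ge p+1$.*

*(i) Suppose no point lies in $N-p$ of the kernels $\mathcal K(\mathcal G_i)$. Then there are $p+1$ agents, points $x_i\in\partial\mathcal G_i$, and a constant $C$ such that, for all small $\delta$, every admissible homothetic motion with $|g_i(0)-x_i|\le\delta$ for these agents satisfies*

$$s(t)\ge1-C\delta$$

*for as long as it exists. Hence agreement fails on a nonempty open set of interior initial references. From that set, no admissible constant-rate motion continues beyond time $2C\delta/\alpha_c$.*

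*(ii) In a common workspace $\Omega$, admissible homothetic motions reach agreement from every initial configuration if and only if $\Omega$ is star-shaped. In that case any constant rate and any limit $r^\star\in\Omega$ can be prescribed.*

*Proof.* (i) We first find a brace with positive load. By (2), the half-spaces of any $N-p$ agents have empty intersection. Finitely many of them have bounded intersection, so by compactness finitely many have empty intersection. We can therefore choose finite nonempty families $\mathcal H_i$ of half-spaces $H_i(x)$ such that no point belongs to all members of $N-p$ of the families.

Consider selections of one half-space from each family, and suppose that every selection has nonempty intersection. Choose a selection whose minimum-norm point $q$ has the largest norm. By the KKT conditions and Carathéodory's theorem for cones, $q$ is already the minimum-norm point for some $p$ of the selected half-spaces.

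Replace the half-space of any other agent by any member of its family. The new minimum-norm point lies in those $p$ half-spaces and has norm at most $|q|$, so it equals $q$. Thus $q$ belongs to all members of $N-p$ families, a contradiction.

Some selection therefore has empty intersection. Farkas' lemma gives a brace with positive load, and Lemma 2 gives a cage. Its points are not all equal, since otherwise its load would vanish.

Put $\sigma=1-s$. By (3), $\Psi(g(t))=s\Psi(g(0))$. Consequently,

$$\Psi(v)\le\delta-\sigma\ell,\qquad\operatorname{osc}v\le C(\delta+\sigma).\tag{7}$$

Up to the first time at which $\sigma$ reaches a small constant $\sigma_0$, Lemma 3 yields $\sigma\ell\le\delta+C(\delta+\sigma)^2$. If $\sigma_0$ is small enough, this implies $\sigma\le C\delta$. For small $\delta$, continuity then prevents $\sigma$ from ever reaching $\sigma_0$. The time bound follows from $-\log(1-C\delta)\le2C\delta$.

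(ii) Necessity follows from (i). For sufficiency, move a star center to the origin and use $g_i=\zeta(s)+s\,g_i(0)$ from Lemma 4. ∎

**Remark 1 (Inexact equalities).** Part (i) survives errors of the form

$$|\dot g_i-\dot g_j+\alpha_c(g_i-g_j)|\le\epsilon\alpha_c,\qquad\epsilon<\ell.$$

The relative references then differ from those in (3) by at most $\epsilon\sigma$, so (7) holds with $\ell-\epsilon$ in place of $\ell$.

**Proposition 1 (Sharpness of $p+1$).** *In the shell $\Omega=\{1\le|x|\le R\}$, $R>1$, which is not star-shaped, any $N\le p$ references reach agreement by an admissible constant-rate motion.*

*Proof.* The initial references $a_i$ lie in a hyperplane $v^\top x=h$ with $|v|=1$ and $h\ge0$. Fix $r\in(1,R)$ and set

$$g_i=sa_i+\Big(\sqrt{s^2h^2+(1-s^2)r^2}-sh\Big)v.$$

Then $|g_i|^2=s^2|a_i|^2+(1-s^2)r^2\in[1,R^2]$, and $g_i\to rv$ as $s\to0$. ∎

### 4.3 Other agreement laws

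We now replace the equality flow by other prescriptions of the relative references. A *linear law* is a continuous $N\times N$ matrix function $B(t)$ with zero row and column sums, $B(0)=0$, and $B(t)\to-J$. A motion follows the law if

$$g(t)=g(0)+B(t)g(0)+1_N\otimes z(t)$$

for some continuous $z$. This covers all convergent linear disagreement dynamics with scalar gains, whether directed, signed, or time-varying. The equality flow is $B=-(1-s)J$.

**Theorem 2 (Optimality of the homothetic law).**

*(i) Let $a_1,\dots,a_N$ be non-collinear. Suppose a configuration $\hat g$ has a common translate in $\prod_i\mathcal G_i$ whenever the $\mathcal G_i$ are convex, share an interior point, and satisfy $a_i\in\operatorname{int}\mathcal G_i$. Then $\hat g_i=z+sa_i$ for some $z$ and some $s\in[0,1]$.*

*(ii) Let $N\ge p+1$, and let the common workspace be non-star-shaped. For every linear law, there is a nonempty open set of interior initial references from which no admissible motion follows that law.*

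*Proof.* (i) Fix $j$, and let $\mathcal G_i$ be the closed $\epsilon$-neighborhood of the segment $[a_j,a_i]$. Letting $\epsilon\to0$ gives

$$\hat g_i-\hat g_j=s_{ij}(a_i-a_j),\qquad s_{ij}\in[0,1].$$

On a nondegenerate triangle the three ratios coincide, because the edge vectors sum to zero. Fix one such triangle, with ratio $s$. Every other point forms a nondegenerate triangle with one of its sides. Hence $\hat g_i-sa_i$ is independent of $i$.

(ii) Suppose instead that the law can be followed from a dense subset of $\Omega^N$. We first bound $B$ by its trace.

Let $W$ be the width of $\Omega$ in the first coordinate. By density, $a+B(t)a$ has width at most $W$ in that coordinate for every $a\in\Omega^N$. Place agent $j$ at a maximizer of the coordinate and all others at a minimizer. Then $W(1+B_{jj}-B_{ij})\le W$, so $B_{ij}\ge B_{jj}$. Since the columns sum to zero,

$$\theta(t):=-\operatorname{tr}B(t)\ge0,\qquad|B_{ij}(t)|\le N\theta(t).\tag{8}$$

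Fix a small $\theta_1>0$, and let $t_1$ be the first time at which $\theta=\theta_1$. This time exists because $\theta\to N-1$.

The proof of Theorem 1 provides a cage. Extend its points to a list $x\in\Omega^N$, giving the added points zero weight in $\Psi$. The average of $R^\top B(t_1)R$ over all permutation matrices $R$ is $-\theta_1J/(N-1)$, and $\Psi(Jx)=\ell$. Since the workspace is common, we can therefore assign the points to the agents so that

$$\Psi(B(t_1)x)\le-\frac{\theta_1\ell}{N-1}.$$

Start from a member of the dense set within distance $\theta_1^2$ of $x$. By (8), $\operatorname{osc}v\le C\theta_1$ on $[0,t_1]$, while

$$\Psi(v(t_1))\le-\frac{\theta_1\ell}{N-1}+C\theta_1^2.$$

For small $\theta_1$, this contradicts Lemma 3. ∎

Part (i) needs neither linearity nor continuous dependence on the initial data. Suppose a rule prescribes the relative references without looking at the sets and remains admissible on all convex instances. It is then homothetic from every non-collinear start, so the obstruction of Theorem 1 applies to it.

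## 5. Settling-Time Analysis

We now impose the DSMs. Assumption 2 holds throughout this section.

### 5.1 Departure from the boundary

Choose three agents and points $x_1,x_2,x_3\in\partial\Omega$. Call the triple *skew* if the lines $x_i+\mathbb RS_in_i$ have no common point and the first two are not parallel.

**Lemma 5 (Slow departure).** *Let $N\ge3$. Every star-shaped workspace other than a solid ellipsoid has a skew triple. For each skew triple there are $C,\omega>0$ such that, for small $\delta$, every certified homothetic motion with $|g_i(0)-x_i|\le\delta$, $i=1,2,3$, satisfies*

$$1-s(t)\le C\delta e^{\omega t}\tag{9}$$

*for as long as it exists. The constants are locally uniform in the triple.*

*Proof.* Choose $x_1,x_2$ with non-parallel lines. If the lines do not meet, any $x_3$ works. Otherwise let $q$ be their intersection.

If the third line passed through $q$ for every choice of $x_3$, then $S_3^{-1}(x-q)$ would be normal to $\partial\Omega$ everywhere. Each boundary component would be a level set of $|x-q|_{S_3^{-1}}$. The workspace would then be a solid ellipsoid or an ellipsoidal shell, and both are excluded.

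For the estimate, put $\kappa_i=(n_i^\top S_in_i)^{1/2}$ and

$$f_i(u)=\kappa_i|u|_{S_i^{-1}}-n_i^\top u.$$

By the Cauchy–Schwarz inequality, $f_i\ge0$, with equality only for $u\in\mathbb R_{\ge0}S_in_i$. Suppose all three numbers $f_i(z-\sigma x_i)$ vanish. If $\sigma\ne0$, then $z/\sigma$ lies on all three lines, which is excluded. If $\sigma=0$, then $z$ is parallel to the first two lines, so $z=0$. By homogeneity and compactness,

$$\sum_{i=1}^3f_i(z-\sigma x_i)\ge c(|z|+|\sigma|),\tag{10}$$

locally uniformly in the triple.

Let $v_i=g_i-x_i$. By the definition of $\Gamma_i$, the point $g_i-\sqrt{\Gamma_i}\,S_in_i/\kappa_i$ belongs to $\Omega$, and $\sqrt{\Gamma_i}\le C|v_i|$. Applying (1) to this point gives

$$\kappa_i\sqrt{\Gamma_i}\le n_i^\top v_i+C|v_i|^2.$$

Certification gives $|y_i-g_i|_{S_i^{-1}}\le\sqrt{\Gamma_i}$. The triangle inequality then yields

$$f_i(v_i)\le C|y_i-x_i|+C|v_i|^2.\tag{11}$$

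Now set $\sigma=1-s$, $m=|z|+\sigma$, and $Y=\delta+\sum_{i=1}^3|y_i-x_i|$. By (3), $v_i$ is within $\delta$ of $z-\sigma x_i$. Hence (10) and (11) give $m\le C(Y+m^2)$.

Until $m$ first reaches a small constant $r_0$, it follows that $m\le CY$. On that interval, Lemma 1(i) gives $\dot Y\le C\sum_i|v_i|\le CY$. Since $Y(0)\le4\delta$, Gronwall's inequality yields $m\le C\delta e^{\omega t}$.

If $m$ reaches $r_0$, then $C\delta e^{\omega t}\ge r_0$ from that time on. As $\sigma\le1$, enlarging $C$ proves (9) for all times. ∎

Thus the formation can initially shrink only by an amount of order $\delta$. A constant rate forces this slow pace on the whole motion.

### 5.2 Worst-case settling times

**Theorem 3 (Kernel trichotomy).** *Let $N\ge p+1$, let $r^\star\in\Omega$, and suppose $\Omega$ is not a solid ellipsoid. For every sufficiently small fixed $\varepsilon>0$, the following bounds hold as $\delta\to0$.*

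| Kernel of $\Omega$ | $T_{\rm const}(\delta)$ | $T_{\rm hom}(\delta)$ | $T_{\rm free}(\delta)$ |
|---|---|---|---|
| empty | $\infty$ | $\infty$ | $O(\log(1/\delta))$ |
| nonempty, without interior | $\Theta(1/\delta)$ | between $c\delta^{-1/2}$ and $C\delta^{-1}$ | $O(\log(1/\delta))$ |
| with interior | $\Theta(1/\delta)$ | $\Theta(\log(1/\delta))$ | $O(\log(1/\delta))$ |

*Proof.* The infinite entries follow from Theorem 1(i).

*Free motions.* Move each reference at speed $\beta d(g_i)$, which is certified by Lemma 1(ii). Following the inner normal to a fixed clearance takes time $O(\log(1/\delta))$. The interior is connected, so the reference can then reach an interior point near $r^\star$ in uniformly bounded time. It finishes along a segment to $r^\star$, taken along the normal if $r^\star\in\partial\Omega$.

*Upper bounds under the equality flow.* Move a star center to the origin, and set $g_i=\zeta(s)+s\,g_i(0)$ as in Lemma 4. For a constant $\Lambda$,

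$$|\dot g_i|\le\Lambda|\dot s|,\qquad|g_i-r^\star|\le\Lambda s.$$

By (6) and Lemma 1(ii), the motion is certified whenever $\Lambda|\dot s|\le\beta(s\delta+\phi(s))$. The constant rate $\alpha_c=\beta\delta/\Lambda$ therefore gives $T_{\rm hom}\le T_{\rm const}\le C/\delta$. The variable rate $\Lambda\dot s=-\beta s(\delta+\phi(s))$ gives

$$T_{\rm hom}(\delta)\le C\int_{\varepsilon/\Lambda}^1\frac{ds}{\delta+\phi(s)}.\tag{12}$$

If the kernel contains a ball of radius $r$, take its center as the origin. Then $\phi(s)\ge r(1-s)$ on $[s_1,1]$, and $\phi$ is continuous and positive on $(0,1)$. Hence (12) is $O(\log(1/\delta))$.

*Lower bounds from a skew triple.* Start the three agents at $x_i+\delta n_i$, and the others anywhere with clearance at least $\delta$. The $x_i$ are not all equal, so for small $\varepsilon$ settling requires $s\le1/2$. Then (9) gives $T_{\rm hom}\ge c\log(1/\delta)$. For a constant rate, (9) at $t=1$ gives $\alpha_c\le C\delta$, and hence $T_{\rm const}\ge c/\delta$.

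*Lower bound for a kernel without interior.* Let $0\in\mathcal K(\Omega)$, so that $n(x)^\top x\le0$ on the boundary. Define the compact set

$$X=\{x\in\partial\Omega:n(x)^\top x=0\}.$$

Suppose $0\notin\operatorname{conv}n(X)$. Then some $w$ satisfies $n^\top w>0$ on $X$. For small $\epsilon>0$, compactness gives $n(x)^\top(\epsilon w-x)>0$ on the entire boundary. By (2), $\epsilon w$ would be interior to the kernel.

Thus $0\in\operatorname{conv}n(X)$, and Carathéodory's theorem gives a brace with at most $p+1$ points, all in $X$. Its load is zero. Its points are not all equal, because their normals differ.

Start its agents at $x_i+\delta n_i$, and let $m=\max_{i\in I}|g_i-x_i|$. By (3), $\Psi(g-x)=s\delta$. By (1),

$$\sum_{i\in I}\lambda_id(g_i)\le\delta+Km^2.\tag{13}$$

For small $\varepsilon$ and $\delta$, settling requires $m$ to reach $\sqrt\delta$. Let $t_1$ be the first time it does. On $[0,t_1]$, every clearance in (13) is at most $C\delta$. Therefore (4) gives $\sqrt\delta\le C\delta(1+t_1)$, so $t_1\ge c\delta^{-1/2}$. ∎

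The last row includes every convex workspace that satisfies the hypotheses. There the constant rate alone causes an exponential loss.

**Remark 2 (The ellipsoid exception).** The exclusion cannot be dropped. Take the unit ball, $r^\star=0$, $\dot y_i=g_i-y_i$, and $V_i=|y_i-g_i|^2$. Along $g_i=e^{-\alpha_ct}a_i$, the output stays on the segment $[g_i,a_i]$. Hence $|y_i-g_i|\le1-|g_i|$, and every constant rate is certified.

### 5.3 Large networks

The unfavorable initial conditions become typical as the network grows.

**Corollary 1 (Random initial references).** *Let the agents be identical, let the $a_i$ be independent and uniform in $\Omega$, and fix a sufficiently small $\varepsilon$. The constants below do not depend on $N$.*

*(i) If $\Omega$ is not star-shaped, then $\Pr[\tau_{\rm hom}(a)<\infty]\le(p+1)e^{-cN}$.*

*(ii) Suppose the kernel has interior and $\Omega$ is not an ellipsoid. For every $\eta>0$ there are $c,C>0$ such that, for large $N$, with probability at least $1-\eta$,*

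$$cN\le\tau_{\rm const}(a)\le CN,\qquad c\log N\le\tau_{\rm hom}(a)\le C\log N.$$

*Proof.* For (i), Theorem 1 applies once each of $p+1$ fixed disjoint neighborhoods of the cage points contains an agent. Each neighborhood is empty with probability at most $e^{-cN}$.

For (ii), the set $\{0\le d<\delta\}$ has volume $O(\delta)$. With probability at least $1-\eta/2$, all clearances therefore exceed $c/N$. The constants in the upper bounds of Theorem 3 do not depend on $N$ for identical agents.

Next, choose boundary patches around a skew triple on which Lemma 5 holds uniformly. The part of $\Omega$ within $\delta$ of each patch has volume at least $c\delta$. Split the agents into three nearly equal groups, one for each patch. With probability at least $1-\eta/2$, each group has a member within $C/N$ of its patch. Apply (9) as in Theorem 3. ∎

## 6. Examples

### 6.1 Both intermediate exponents occur

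For $R\ge1$, let $\Omega_R\subset\mathbb R^2$ be bounded by the following curve and its reflection through the origin:

1. the segment from $(1,0)$ to $(R,0)$;
2. the three-quarter circle with center $(R,R)$ from $(R,0)$ to $(0,R)$;
3. the segment from $(0,R)$ to $(0,1)$;
4. the quarter circle with center $(-1,1)$ from $(0,1)$ to $(-1,0)$.

This boundary is $C^{1,1}$. Let $u$ be the unit vector from the center of an arc to $x$. Then $-n(x)^\top x$ equals $R(1+u_1+u_2)$ on the first arc and $u_1-u_2-1$ on the second. Both expressions are nonnegative on their arcs and vanish only at the endpoints, where the zeros are simple. On the segments, $n(x)^\top x=0$. By (2), $\mathcal K(\Omega_R)=\{0\}$.

**Proposition 2 (Sharpness of the middle row).** *In the setting of Theorem 3, $T_{\rm hom}=\Theta(\delta^{-1})$ on $\Omega_R$ for $R>1$, and $T_{\rm hom}=\Theta(\delta^{-1/2})$ on $\Omega_1$.*

*Proof.* For $R>1$, use the zero-load brace at $\pm((1+R)/2,0)$. The boundary is flat there, so (13) holds without its quadratic term until $m$ reaches a fixed radius. By (4), this takes time at least $c/\delta$.

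For $R=1$, the set $X$ consists of four points, and $-n(x)^\top x\ge c\operatorname{dist}(x,X)$ on the boundary. Let $q(t)=e^{-t}x$, where $x\in\Omega$ is near the boundary, and let $\pi$ be the boundary point nearest to $q$. For small $t$,

$$\frac{d}{dt}d(q)=-n(\pi)^\top\pi-d(q)\ge c\operatorname{dist}(q,X)-Cd(q).$$

The point $q$ moves along a line with speed bounded below, so $\int_0^t\operatorname{dist}(q,X)\ge ct^2$. Hence $d(q(t))\ge ct^2$ for small $t$. The same bound is immediate for $x$ away from the boundary.

Thus $\phi(s)\ge c(1-s)^2$ near $s=1$. The inequality $d(sx)\ge s\,d(x)$ and Lemma 4 give $\phi>0$ on the rest of $(0,1)$. Therefore (12) is $O(\delta^{-1/2})$. Theorem 3 supplies the opposite bound in each case. ∎

### 6.2 The convex benchmark

The first benchmark of [1] uses a regular hexagon with horizontal edges at heights $\pm\sqrt3$. Its corners violate Assumption 1, so we calculate directly. With the published isotropic gains, $\alpha_c=1/2$ and

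$$\ddot y_i+4\dot y_i+4y_i=4g_i.$$

The DSMs imply that $|y_i-g_i|$ is at most the distance from $g_i$ to each edge line.

Start agents 1 and 2 at rest at the interior points $\pm(0.9,1.72)$, and put $\Delta=(1.8,3.44)$. Whatever translation the QP chooses, $g_1-g_2=s\Delta$ and $y_1-y_2=h\Delta$, where

$$s=e^{-t/2},\qquad h=\tfrac{16}9e^{-t/2}-\big(\tfrac79+\tfrac23t\big)e^{-2t}.$$

Adding the top-edge bound for agent 1 and the bottom-edge bound for agent 2 gives

$$(h-s)|\Delta|\le2\sqrt3-3.44\,s.$$

At $t=0.2$, the left side exceeds $0.361$ and the right side is below $0.352$. The governor therefore has no solution on $[0,0.2]$, although the problem is convex and all initial margins are positive. This does not contradict the convergence theorem of [1], which presupposes a solution.

### 6.3 The obstacle benchmark

The second benchmark of [1] removes a disc of radius $0.25$ centered at $o=(0.5,1)$. Place the five references on a regular pentagon centered at $o$, with circumradius $R\in(0.25,0.42)$. They are strictly admissible, and every side is shorter than $0.5$.

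Along an admissible homothetic motion, the sides stay shorter than $0.5$ and their endpoints stay at least $0.25$ from $o$. No side can pass through $o$, so $o$ remains inside the pentagon. Some vertex is then within $sR$ of $o$, which forces $s\ge0.25/R$. No objective shaping and no choice of gains can produce agreement from these initial conditions.

## 7. Conclusion and Future Work

For at least $p+1$ agents in a common compact $C^{1,1}$ workspace, star-shapedness is the exact limit of agreement under the equality flow, and no linear law with scalar gains goes further. For linear tracking layers in non-ellipsoidal star-shaped workspaces, a constant rate costs time of order $1/\delta$. A variable rate recovers logarithmic time exactly when the kernel has interior.

The upper bounds use knowledge of the workspace and the target, and we have not shown that a distributed QP attains them. It also remains to find the exact exponent for a general kernel without interior, and to treat laws whose gains couple different output coordinates.
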